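# A Sharp Accuracy–Dwell-Time Law for Policy Updates in Control of Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning controller for a linear quadratic (LQ) system repeatedly replaces its gain by the optimal gain of a new model. We determine how accurate these models must be for the closed loop to remain stable when updates are $\tau$ steps apart. Let $p$ bound the norm of the solution of the Discrete Algebraic Riccati Equation (DARE). Up to universal constants, the necessary and sufficient worst-case condition is that the $\lceil p/\tau\rceil$ largest singular values of the model error have Euclidean norm at most $1/p$. Thus a Frobenius error of order $1/p$ allows an update at every step. With $n$ states, the admissible operator-norm error is smaller by the factor $\sqrt{\min\{n,\lceil p/\tau\rceil\}}$. For $\tau=1$, no other map from models to gains avoids this loss. For optimistic policies, an exploration bonus of order $p^{-1/2}$ already gives strong sequential stability. This exponent is sharp, and it replaces an earlier requirement of order $p^{-4}$.

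## 1 Introduction

In the Linear Quadratic Regulator (LQR) problem, the state and the stage cost are

$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t, \tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The optimal input is $u_t=K_*x_t$, where $K_*$ is obtained from the DARE solution $P_*$.

When $(A_*,B_*)$ is unknown, low-regret algorithms estimate it, compute a gain from the estimate, and repeat. The closed loop is then a switched system, which can be unstable even if every gain is stabilizing. A designer can prevent this by demanding better estimates or by waiting longer between updates. This paper finds the exchange rate between these two remedies.

### 1.1 Contributions and Informal Statements of Results

The question comes from Abbaszadeh Chekan and Langbort (2024). Normalize $Q,R\succeq I$ and write $p=\|P_*\|$. Their algorithms keep the optimistic exploration bonus below order $p^{-\bar\rho/2}$, for a parameter $\bar\rho\in[0,8]$.

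At $\bar\rho=0$, each policy is stabilizing. At $\bar\rho=8$, the policies are strongly sequentially stabilizing and may be updated at any time. In between, updates are delayed by a rule inspired by dwell time. Their regret bound is best at $\bar\rho=2$, where their state bound rises from order $p^{3/2}$ to $p^{5/2}$.

All of these conditions are sufficient ones. They leave open whether switching really needs more accuracy than a fixed gain does, and how much accuracy a given delay saves.

#### 1.1.1 Contributions

We (i) identify the norm of the model error that governs stability at each dwell time, (ii) prove matching lower bounds, one of which holds for every design rule, and (iii) find the exact threshold in $\bar\rho$.

#### 1.1.2 Informal statements of the main results

**(1) The accuracy–dwell-time law.** Let $s_1\ge s_2\ge\cdots$ bound the singular values of the model error. Up to universal constants, stability at dwell time $\tau$ is guaranteed for all plants exactly when

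$$s_1^2+\dots+s_{\lceil p/\tau\rceil}^2\lesssim p^{-2}.$$

Slow switching is therefore governed by the operator norm of the error. Once $\tau\le p/n$, it is governed by the Frobenius norm.

**(2) No design rule does better under arbitrary switching.** LQ gains tolerate an operator-norm error of order $1/(p\sqrt{\min\{n,p\}})$. No map from models to gains tolerates more, even one that is discontinuous and tuned to the error level.

**(3) The threshold is $\bar\rho=1$.** With a suitable numerical constant, $\bar\rho\ge1$ needs no delay. For $\bar\rho<1$, a dwell time of order $p^{1-\bar\rho}$ is sufficient and, in the worst case, necessary. The state bound has order $p^{3/2}$ throughout.

### 1.2 Related Works

Strong sequential stability was introduced by Cohen et al. (2018) and used for optimistic control by Cohen et al. (2019). For certainty equivalence, Mania et al. (2019) and Simchowitz and Foster (2020) developed the perturbation theory. The latter obtain a common Lyapunov function at an operator-norm error of order $p^{-5}$, and Jedra and Proutiere (2022) also use a common Lyapunov function. Newton et al. (2026) bound the perturbation of the DARE solution by frequency-domain methods.

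Minimum epoch lengths appear in Lale et al. (2022) and Bartos et al. (2026). Dwell times are also used to switch between plant modes (Abbaszadeh Chekan et al., 2026) and to a fallback controller (Lu and Mo, 2022). We know of no earlier converse that relates dwell time to model accuracy.

Several ideas are borrowed. Chaining Lyapunov functions across switches is standard (Hespanha and Morse, 1999). The energy identity (7) is a time-domain form of the return-difference identity of Kalman (1964). That time-varying uncertainty can be more harmful than constant uncertainty is a familiar theme in robust control (Dahleh and Ohta, 1988; Shamma and Athans, 1992). Our estimate for an intersection of slabs follows Gluskin (1989).

Section 2 states the problem. Sections 3 and 4 give the stability theorem and the lower bounds. Section 5 treats optimistic policies, and Section 6 concludes. The appendices contain the proofs.

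## 2 Problem Statement and Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The singular values of $\Delta$ are $s_1(\Delta)\ge s_2(\Delta)\ge\cdots$, padded with zeros, and

$$\|\Delta\|_{(k)}=\Big(\sum_{i\le k}s_i(\Delta)^2\Big)^{1/2}.$$

The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are fixed. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

### 2.1 Problem Statement

Write $\Theta=[A\ B]$, $z=(x,u)$ and $M=\operatorname{diag}(Q,R)$. For a stabilizable model $\hat\Theta$ and a stage cost $z^\top\hat Mz$ with $\hat M\succ0$, let $P(\hat\Theta,\hat M)$ and $K(\hat\Theta,\hat M)$ be the optimal value matrix and gain. The matrix $\hat M$ may have cross terms.

**Assumption 1.** The plant $\Theta_*$ is stabilizable, $M\succeq I$, and $P_*=P(\Theta_*,M)$ satisfies $\|P_*\|\le p$.

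The condition $M\succeq I$ is a rescaling of the cost. It implies $P_*\succeq I$.

**Definition 1 (dwell time).** A sequence of gains has dwell time $\tau\in\mathbb N$ if any two times at which it changes are at least $\tau$ apart.

**Definition 2 (strong sequential stability; Cohen et al., 2019).** Gains $K_t$ are $(\kappa,\gamma)$-strongly sequentially stabilizing if $A_*+B_*K_t=H_tL_tH_t^{-1}$ for some $H_t\succ0$, with

1. $\|L_t\|\le1-\gamma$ and $\|K_t\|\le\kappa$,
2. $\sup_t\|H_t\|\cdot\sup_t\|H_t^{-1}\|\le\kappa$,
3. $\|H_{t+1}^{-1}H_t\|\le1+\gamma/2$.

We ask which bounds on $\hat\Theta_t-\Theta_*$ make every sequence $K_t=K(\hat\Theta_t,\hat M_t)$ of dwell time $\tau$ stabilizing. The models may move freely within those bounds. This covers certainty equivalence, exact optimism, and sampling from a confidence set.

### 2.2 Preliminaries

Let $P$ and $K$ belong to a problem $(\Theta,M)$, and let $H$ be the input block of $M+\Theta^\top P\Theta$. The DARE is equivalent to

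$$z^\top Mz'+(\Theta z)^\top P\,\Theta z'=x^\top Px'+(u-Kx)^\top H(u'-Kx') \tag{2}$$

for all $z=(x,u)$ and $z'=(x',u')$. Conversely, if (2) holds with $M,P,H\succ0$, then summing it along trajectories shows that $K$ is the optimal gain.

## 3 Stability Analysis under a Dwell Time

**Theorem 1 (sufficiency).** Let Assumption 1 hold and put $k=\lceil p/\tau\rceil$. Suppose that for every $t$,

$$\|\hat\Theta_t-\Theta_*\|_{(k)}\le\frac1{20p},\qquad M\preceq\hat M_t\preceq\Big(1+\frac1{20\sqrt k}\Big)M. \tag{3}$$

Then each $\hat\Theta_t$ is stabilizable. If the gains $K_t=K(\hat\Theta_t,\hat M_t)$ have dwell time $\tau$, the noise-free closed loop satisfies

$$|x_t|_{P_*}^2\le2e^{-(t-r)/(2p)}|x_r|_{P_*}^2\qquad(t\ge r). \tag{4}$$

With arbitrary disturbances,

$$|x_t|\le\sqrt{2p}\,e^{-t/(4p)}|x_0|+8p^{3/2}\max_{r\le t}|\omega_r|. \tag{5}$$

If $\tau=1$, the gains are $(\sqrt{2p},\frac1{4p})$-strongly sequentially stabilizing with $H_t\equiv P_*^{-1/2}$.

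No bound on $\|\Theta_*\|$, $\|M\|$ or the dimensions is needed. Exploration noise can be included in $\omega_r$.

Since $\|\cdot\|_{(k)}\le\|\cdot\|_F$, all LQ gains from the Frobenius ball of radius $1/(20p)$ share the Lyapunov function $x^\top P_*x$.

The proof splits the model error into two parts. The large singular values change the input only slightly at every state. The remaining ones may change it substantially at some states, but only slightly in total along a trajectory with a fixed gain. Only this second part calls for a dwell time.

## 4 Lower Bounds

### 4.1 Linear Quadratic Gains

The norm in (3) is the right one for every profile of singular values.

**Theorem 2 (necessity).** There is a universal constant $C_*$ with the following property. Let $p\ge2$, let $n,\tau\in\mathbb N$, and let $\epsilon_1\ge\dots\ge\epsilon_n\ge0$ satisfy

$$\sum_{i\le\min\{n,\lceil p/\tau\rceil\}}\epsilon_i^2\ge\frac{C_*^2}{p^2}.$$

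Then there are a single-input plant with at most $n$ states and stabilizable models $\hat\Theta_t$ such that:

1. $M=I$, $\|\Theta_*\|\le2$ and $\|P_*\|\le p$;
2. $s_i(\hat\Theta_t-\Theta_*)\le\epsilon_i$ for all $i\le n$ and all $t$;
3. the model changes only at multiples of $\tau$;
4. the noise-free closed loop under $K(\hat\Theta_t,I)$ has an exponentially growing solution.

If $\epsilon_1\le1/(20p)$, Theorem 1 with $\tau\ge p$ shows that each of these gains is stabilizing. The divergence is then caused by switching alone.

For a given norm, define the *safe radius* as the supremum of the $\epsilon$ with the following property. For every plant with at most $n$ states that satisfies Assumption 1, every sequence $K(\hat\Theta_t,M)$ of dwell time $\tau$, built from stabilizable models within $\epsilon$ of $\Theta_*$, drives the noise-free state to zero. Theorems 1 and 2, with a rank-one profile and a flat profile, give the following.

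**Corollary 3.** For $p\ge2$, the safe radii in the Frobenius and operator norms are

$$r_F\asymp\frac1p,\qquad r_{\rm op}\asymp\frac1{p\sqrt{\min\{n,\lceil p/\tau\rceil\}}}.$$

For example, let $n\le p$ and let the operator-norm error be $\epsilon\le1/(20p)$. Below $c/(p\sqrt n)$, no delay is needed. Above $C/(p\sqrt n)$, the least safe dwell time has order $\epsilon^2p^3$. The required dwell time thus jumps from $1$ to order $p/n$, and shorter delays improve the radius by at most a constant factor.

### 4.2 Arbitrary Design Rules

One might attribute the dimension factor to the sensitivity of the DARE and try a robust design instead. This does not help.

**Theorem 4 (every rule).** There is a universal constant $C_{**}$ with the following property. Let $p\ge2$, $n\in\mathbb N$ and

$$\epsilon\ge\frac{C_{**}}{p\sqrt{\min\{n,p\}}}.$$

Let $\mathsf K$ be any map from stabilizable models to gains, possibly depending on $p$, $n$ and $\epsilon$. Then there is a single-input plant with at most $n$ states, $\|\Theta_*\|\le2$ and $\|P(\Theta_*,I)\|\le p$, for which the rule fails. That is, for some finite set of stabilizable models with $\|\hat\Theta-\Theta_*\|\le\epsilon$, the matrices $A_*+B_*\mathsf K(\hat\Theta)$ have joint spectral radius at least one.

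The obstruction is topological. We construct a torus of plants on which the phases of any continuously chosen stabilizing gain must wind. Hence some small neighborhood of plants receives widely differing gains. Switching within their convex hull can keep the input at zero while the state diverges.

## 5 Optimistic Policies and the Warm-up Phase

By an *optimistic policy* we mean

$$K_t=K(\hat\Theta_t,M-\Xi_t),\qquad P_t=P(\hat\Theta_t,M-\Xi_t),$$

where $\Xi_t\succeq0$ is an exploration bonus. The relaxed semidefinite programs of Cohen et al. (2019) and of Abbaszadeh Chekan and Langbort (2024) yield policies of this form, because dual feasibility and complementary slackness give (2).

In those programs, $\Xi_t=\mu_t\nu_tV_t^{-1}$. Here $V_t$ is the regularized data covariance, and $\nu_t\ge\|P_t\|$ is the trace or the norm of $P_t$. On the confidence event, $\|\hat\Theta_t-\Theta_*\|_F^2\le r_t\|V_t^{-1}\|$, where $r_t$ is the squared radius of the ellipsoid. Taking the prior bound on $\|\Theta_*\|$ to be at least one, the 2024 algorithms have $\mu_t\ge\sqrt{r_t\|V_t\|}$. Therefore

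$$\|P_t\|\,\|\hat\Theta_t-\Theta_*\|_F\le\|\Xi_t\|. \tag{6}$$

**Corollary 5.**

(a) Let $M\succeq I$. Suppose optimistic policies of dwell time $\tau$ satisfy (6) and

$$\|\Xi_t\|\le\tfrac1{50}\min\Big\{1,\sqrt{\tau/\|P_t\|}\Big\}.$$

Then all conclusions of Theorem 1 hold with $p=\|P_*\|$.

(b) If $1\le\tau\le cp$, there is a plant with $M=I$ and $\|P_*\|\le p$ that is destabilized by optimistic policies of dwell time $\tau$ with $\hat\Theta_t=\Theta_*$ and $\|\Xi_t\|\le C\sqrt{\tau/p}$.

The test in (a) uses only computed quantities, so it needs no prior bound on $\|P_*\|$.

The choice $\bar\rho=2$ corresponds to $\|\Xi_t\|\le1/(8\|P_t\|)$. This implies the test with $\tau=1$ whenever $\|P_t\|\ge40$, and in all cases after the numerical constant is reduced. At this accuracy no delay is needed, and the state bound is $p^{3/2}$ rather than $p^{5/2}$.

**Remark.** As far as stability is concerned, a warm-up phase can stop once its Frobenius confidence radius $\epsilon$ satisfies $\epsilon\|P(\hat\Theta,M)\|\le1/50$. Lemma 6 then gives $P_*\preceq\frac{50}{47}P(\hat\Theta,M)$. Hence every model in the confidence ball satisfies (3) with $p=\|P_*\|$ and $\tau=1$.

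## 6 Discussion and Conclusion

There is a real gap between stabilizing policies and sequentially stabilizing policies, and its size is set by the number of significant singular values of the model error. It disappears for Frobenius balls and reaches $\sqrt p$ for operator-norm balls in high dimension.

The results have three limits:

- The lower bounds concern worst-case model sequences. They bound what accuracy and dwell time alone can certify, and do not say that least squares produces such sequences.
- Theorem 4 covers memoryless rules at $\tau=1$. We do not know whether another rule improves on LQ gains at intermediate dwell times.
- We prove stability statements only and make no new claim about regret.

## Appendix A. Discussion of Related Works

The table compares the conditions under which policy updates are certified, with constants omitted.

| Paper | Policy | Accuracy required | Delay | Converse |
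|---|---|---|---|---|
| Simchowitz and Foster (2020) | certainty equivalent | operator-norm error $p^{-5}$ | none | no |
| Abbaszadeh Chekan and Langbort (2024), $\bar\rho=8$ | optimistic | bonus $p^{-4}$ | none | no |
| Same, $\bar\rho=2$ | optimistic | bonus $p^{-1}$ | determinant rule | no |
| Theorems 1 and 2 | certainty equivalent | error $p^{-1}$ in the top $\lceil p/\tau\rceil$ singular values | $\tau$ | yes |
| Corollary 5 | optimistic | bonus $\min\{1,\sqrt{\tau/p}\}$ | $\tau$ | yes |

## Appendix B. Helpful Lemmas

We use the following classical results.

**(F1) Von Neumann's inequality, vector form.** Let $\|T\|\le1$. Let $\gamma_i$ be finitely many power series with absolutely summable coefficients and $\sum_i|\gamma_i|^2\le1$ on the unit circle. Then $\sum_i|\gamma_i(T)w|^2\le|w|^2$ for all $w$. This follows from the unitary dilation of Sz.-Nagy (1953) and the spectral theorem.

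**(F2) de Leeuw, Kahane and Katznelson (1977).** For every nonnegative $\alpha\in\ell_2(\mathbb Z)$, there is a continuous function $f$ on the circle with $|\hat f(j)|\ge\alpha_j$ for all $j$ and $\|f\|_\infty\le C\|\alpha\|_2$.

**(F3) Blaschke–Santaló inequality** (see Meyer and Pajor, 1990). If a convex body has its centroid at the origin, the product of its volume and that of its polar is at most the squared volume of the unit ball.

**(F4) Šidák (1967).** For jointly Gaussian centered variables $X_i$, we have $\Pr(|X_i|\le a_i\ \forall i)\ge\prod_i\Pr(|X_i|\le a_i)$.

**(F5) Bernstein's inequality.** A trigonometric polynomial $f$ of degree $D$ satisfies $\|f'\|_\infty\le D\|f\|_\infty$.

**Lemma 6.** Let $P,K$ belong to a problem $(\Theta,M)$ with $M\succeq I$. If $\|E\|\le1$ and $z=(x,Kx)$, then

$$|(\Theta+E)z|_P^2\le|x|_P^2-\big(1-3\|E\|\|P\|\big)|z|_M^2.$$

*Proof.* By (2), $|\Theta z|_P^2=|x|_P^2-|z|_M^2\le\|P\||z|^2$. Expand the square and use $|Ez|_P\le\|P\|^{1/2}\|E\||z|$. ∎

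Next, let $H$ be the matrix in (2) for $(\Theta_*,M)$. Define the impulse response of the optimal loop by

$$h_0=0,\qquad g_0=\begin{bmatrix}0\\ I\end{bmatrix},\qquad h_{j+1}=\Theta_*g_j,\qquad g_{j+1}=\begin{bmatrix}I\\ K_*\end{bmatrix}h_{j+1}.$$

Starting from zero, the input $u_t=K_*x_t+v_t$ produces the state–input pairs $w_t=\sum_{j\le t}g_{t-j}v_j$. Summing (2) gives

$$\sum_{t<T}|w_t|_M^2+\Big|\sum_{j<T}h_{T-j}v_j\Big|_{P_*}^2=\sum_{t<T}|v_t|_H^2. \tag{7}$$

**Lemma 7.** If $|u|_H=1$, then

$$\sup_{|\zeta|=1}\Big|\sum_j\zeta^jg_ju\Big|\le1,\qquad\sum_j(h_ju)(h_ju)^\top\preceq P_*^{-1}.$$

*Proof.* In (7), take $v_t=a_tu$ with scalars $a_t$. The first term shows that convolution with $(g_ju)_j$ has norm at most one on $\ell_2$, which is the first claim. The second term shows that $P_*^{1/2}[h_1u,\dots,h_Tu]$ has norm at most one for every $T$, which is the second claim. ∎

## Appendix C. Proof of Theorem 1

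Write $P=P_*$. Fix one pair $(\hat\Theta,\hat M)$ satisfying (3), and put $\Delta=\hat\Theta-\Theta_*$. Truncating the singular value decomposition after $k$ terms gives

$$\Delta=\Delta_1+\Delta_2,\qquad\|\Delta_1\|_F\le\frac1{20p},\qquad\|\Delta_2\|\le\frac1{20p\sqrt k}.$$

**Step 1: a fixed gain.** Apply Lemma 6 to the true problem with $E=\Delta$, and sum along a trajectory. This shows that $K_*$ stabilizes $\hat\Theta$, with $\hat M$-cost at most $\frac{21}{20}\cdot\frac{20}{17}|x|_P^2$. So the model has a value matrix $\hat P$ and a gain $\hat K$, and

$$\hat P\preceq\tfrac54P. \tag{8}$$

Put $Z=\begin{bmatrix}I\\ \hat K\end{bmatrix}$ and $F=\Theta_*Z$. Lemma 6 for the model problem with $E=-\Delta$ gives

$$|Fx|_{\hat P}^2\le|x|_{\hat P}^2-\tfrac{13}{16}|Zx|_{\hat M}^2.$$

Hence $F$ is stable and is a contraction in the $\hat P$-norm. By (2), so is $\hat\Theta Z$. For $x_j=F^jx$ and $z_j=Zx_j$, we obtain

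$$\Big(\sum_j|z_j|_M^2\Big)^{1/2}\le\tfrac54|x|_P. \tag{9}$$

**Step 2: an exact formula for the gain error.** Apply (2) for the true problem to the pair $(g_ju,z_j)$ and sum over $j$. The value terms telescope, leaving

$$\sum_j(g_ju)^\top Mz_j=u^\top H(\hat K-K_*)x.$$

Now apply (2) for the model problem to the same pair. Its last term vanishes because $z_j=Zx_j$. Moreover,

$$(\hat\Theta g_ju)^\top\hat P\hat\Theta z_j=(\Delta g_ju)^\top\hat P\hat\Theta z_j+(h_{j+1}u)^\top\hat P\Delta z_j+(h_{j+1}u)^\top\hat Px_{j+1}.$$

Summing over $j$ and comparing the two results gives $K_*-\hat K=G_1+G_2$, where

$$HG_1=\sum_{j\ge0}\big[g_j^\top\Delta_1^\top\hat P\hat\Theta+h_{j+1}^\top\hat P\Delta_1\big]ZF^j,$$

$$HG_2=\sum_{j\ge0}\big[g_j^\top(\hat M-M)+g_j^\top\Delta_2^\top\hat P\hat\Theta+h_{j+1}^\top\hat P\Delta_2\big]ZF^j.$$

**Step 3: $G_1$ is small at every state.** Fix $u$ with $|u|_H=1$. We bound the two sums in $u^\top HG_1x$.

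For the first sum, set

$$T=\hat P^{1/2}F\hat P^{-1/2},\qquad W=\Delta_1^\top\hat P\hat\Theta Z\hat P^{-1/2}.$$

Step 1 gives $\|T\|\le1$ and $\|W\|_F\le\|\hat P^{1/2}\Delta_1\|_F$. Let $W_i$ be the $i$th row of $W$, and let $\gamma_i(\zeta)$ be the $i$th entry of $\sum_j\zeta^jg_ju$. The first sum equals $\sum_iW_i\gamma_i(T)\hat P^{1/2}x$. By Cauchy–Schwarz, Lemma 7 and (F1), its modulus is at most

$$\|W\|_F|x|_{\hat P}\le\tfrac54\sqrt p\,\|\Delta_1\|_F|x|_P.$$

For the second sum, (8) gives $\hat PP^{-1}\hat P\preceq\frac{25}{16}P$. By Lemma 7,

$$\sum_j|\Delta_1^\top\hat Ph_{j+1}u|^2\le\operatorname{tr}(\Delta_1^\top\hat PP^{-1}\hat P\Delta_1)\le\tfrac{25}{16}p\|\Delta_1\|_F^2.$$

By Cauchy–Schwarz and (9), the second sum has modulus at most $\frac{25}{16}\sqrt p\|\Delta_1\|_F|x|_P$. Together,

$$|G_1x|_H\le3\sqrt p\,\|\Delta_1\|_F|x|_P\le\tfrac3{20}|x|. \tag{10}$$

**Step 4: $G_2$ is small along a trajectory.** Take a finitely supported sequence $v_t$, with $w_t$ as in (7). Regrouping the double sum gives

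$$\sum_tv_t^\top HG_2x_t=\sum_t\Big[w_t^\top(\hat M-M)z_t+(\Delta_2w_t)^\top\hat P\hat\Theta z_t+(\Theta_*w_t)^\top\hat P\Delta_2z_t\Big].$$

We have $|\hat P\hat\Theta z_t|\le\|\hat P\||z_t|$, since $\hat\Theta Z$ is a $\hat P$-contraction. Also $|\Theta_*w_t|\le|w_{t+1}|$, since $\Theta_*w_t$ is the state part of $w_{t+1}$. By (7)–(9), the right side is at most

$$\frac{1+2\cdot\frac54}{20\sqrt k}\cdot\frac54\,|x|_P\Big(\sum_t|v_t|_H^2\Big)^{1/2}.$$

Taking the supremum over $v$, and using $(7/32)^2\le1/20$, gives

$$\sum_t|G_2F^tx|_H^2\le\frac{|x|_P^2}{20k}. \tag{11}$$

**Step 5: switching.** Define

$$V(x)=|x|_P^2+2\sum_{t\ge0}|G_2F^tx|_H^2.$$

By (11), $|x|_P^2\le V(x)\le(1+\frac1{10k})|x|_P^2$. By (2) and (10),

$$\begin{aligned}V(Fx)-V(x)&=-|Zx|_M^2+|(G_1+G_2)x|_H^2-2|G_2x|_H^2\\&\le-|x|^2+2|G_1x|_H^2\le-\frac3{4p}V(x).\end{aligned}$$

So $\ell$ steps with one gain multiply $|x|_P^2$ by at most $\exp(\frac1{10k}-\frac{3\ell}{4p})$. The interval $[r,t)$ meets at most $2+(t-r)/\tau$ intervals of constant gain. Since $k\tau\ge p$, this proves (4).

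Superposition gives (5), because $I\preceq P\preceq pI$ and $\sum_{j\ge0}e^{-j/(4p)}\le5p$.

If $\tau=1$, then $k\ge p$, and

$$|Fx|_P^2\le\Big(1-\frac3{4p}\Big)\Big(1+\frac1{10p}\Big)|x|_P^2\le\Big(1-\frac1{4p}\Big)^2|x|_P^2.$$

Also $\|\hat K\|^2\le\|\hat P\|\le2p$. This verifies Definition 2 with $H_t=P^{-1/2}$. ∎

## Appendix D. A Torus of Plants

Fix integers $D\ge1$ and $N\ge4D$. For $\phi\in\mathbb R^D$, set

$$\sigma=e^{1/N},\qquad U=\operatorname{diag}(e^{2\pi\mathrm ij/N})_{j=1}^D,\qquad E_\phi=\operatorname{diag}(e^{\mathrm i\phi_j})_{j=1}^D.$$

The plant $\Theta^\phi=[A^\phi\ B]$ has state $x=(a,y)\in\mathbb C^D\times\mathbb C^D$, regarded as a vector in $\mathbb R^{4D}$. It has one real input, cost matrix $M=I$, and dynamics

$$a_{t+1}=\sigma Ua_t+N^{-1}u_t\mathbf 1,\qquad y_{t+1}=\sigma U\big(y_t+N^{-1}E_\phi a_t\big). \tag{12}$$

We have $\|\Theta^\phi\|\le\sigma(1+1/N)+\sqrt D/N\le2$. Apart from zeros, the singular values of $\Theta^\phi-\Theta^{\phi'}$ are

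$$\sigma|e^{\mathrm i\phi_j}-e^{\mathrm i\phi'_j}|/N\le2|\phi_j-\phi_j'|/N,\quad\text{each taken twice.} \tag{13}$$

The orthogonal map $O_\phi(a,y)=(a,E_\phi y)$ satisfies $A^\phi=O_\phi A^0O_\phi^{-1}$ and $O_\phi B=B$. Hence all these plants have value matrices of the same norm, and their optimal gains are $K^\phi=K^0O_\phi^{-1}$.

For any gain $K$, define $\ell(K)\in\mathbb C^D$ by

$$K(0,y)=\operatorname{Re}\sum_j\ell_j(K)y_j.$$

**Lemma 8.** The plant $\Theta^0$ is controllable. For a universal $C_0\ge1$, its value matrix satisfies $cNI\preceq P\preceq C_0NI$. Moreover, $1\le H\le C$ and $c\le|\ell_j(K^0)|\le C$ for all $j$.

*Proof.* Put $\tilde a_t=(\sigma U)^{-t}a_t$, $\tilde y_t=(\sigma U)^{-t}y_t$ and $w_{t+1}=\sigma^{-t-1}u_t$. Then

$$\tilde a_t=a_0+\frac1N\sum_{r=1}^tw_rU^{-r}\mathbf 1,\qquad\tilde y_t=y_0+\frac1N\sum_{r=0}^{t-1}\tilde a_r.$$

Let $t\le2N$. By Bessel's inequality on each period of length $N$, the vector $(\tilde a_t,\tilde y_t)$ is within $CN^{-1/2}\|u\|_2$ of $(a_0,y_0+\frac tNa_0)$. Thus

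$$|x_0|\lesssim|x_t|+N^{-1/2}\|u\|_2,\qquad|x_t|\lesssim|x_0|+N^{-1/2}\|u\|_2. \tag{14}$$

Squaring the first inequality and summing over $t<N$ gives $P\succeq cNI$.

For the upper bound, let $f_v(r)=2\operatorname{Re}\sum_jv_je^{2\pi\mathrm ijr/N}$ for $v\in\mathbb C^D$. Since $2D<N$,

$$\frac1N\sum_{r=1}^Nf_v(r)U^{-r}\mathbf 1=v,\qquad\sum_{r=1}^Nf_v(r)^2=2N|v|^2.$$

For $1\le r\le N$, choose

$$w_{r+N}=f_{y_0}(r)+\frac rNf_{a_0}(r),\qquad w_r=-f_{a_0}(r)-w_{r+N},$$

and apply no input afterwards. Then $\tilde a_{2N}=0$, and

$$\tilde y_{2N}-2\tilde a_{2N}=y_0-N^{-2}\sum_{r=1}^{2N}rw_rU^{-r}\mathbf 1=0.$$

This input steers $x_0$ to zero with $\|u\|_2^2\lesssim N|x_0|^2$. By (14), its total cost is at most $C_0N|x_0|^2$.

It follows that $H=1+B^\top PB\le1+C_0D/N\le C$.

Finally, (2) with zero input reads $H(K^0x)^2=|x|^2+|A^0x|_P^2-|x|_P^2$. Take $x=(0,e^{\mathrm i\theta}e_j)$ and average over $\theta$. This gives

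$$\tfrac12H|\ell_j(K^0)|^2=1+(\sigma^2-1)\operatorname{avg}_\theta|x|_P^2\in[1,1+3C_0].\qquad∎$$

We also use the scalar plants

$$[1\ \ b]\quad\text{and}\quad[1\ \ {-b}],\qquad b=\frac1{\sqrt{p(p-1)}},\quad p\ge2. \tag{15}$$

With $M=I$, both have value $p$. Their distance is less than $3/p$. A gain that stabilizes one of them gives the other a pole greater than one.

## Appendix E. Lower Bound Analysis

### E.1 Proof of Theorem 2

We first construct a divergent trajectory, and then choose the parameters.

**Lemma 9.** There are universal constants $\eta_0>0$, $\Lambda\ge1$ and $C_1\ge4$ with the following property. Let $\eta_1,\dots,\eta_d\in[0,\eta_0]$ satisfy $\sum_j\eta_j^2=\Lambda^2$. Let $D=14d$ and $N\ge C_1\tau D$. Define $\bar\eta\in\mathbb R^D$ by $\bar\eta_{4dl+j}=\eta_j$ for $l=1,2,3$ and $1\le j\le d$, with all other entries zero.

Then there is a sequence $\phi(t)$ in the box $\{\phi:|\phi_r|\le\bar\eta_r\ \forall r\}$, changing only at multiples of $\tau$, for which $\Theta^0$ under the gains $K^{\phi(t)}$ has a solution with $|x_t|\ge c\sigma^t$.

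*Proof.* **A bounded signal with large coefficients.** Apply (F2) to the numbers $\eta_j/\Lambda$, and take the Fejér mean with weights $(1-|j|/2d)_+$. This gives a trigonometric polynomial $f$ with frequencies $|j|<2d$ such that

$$\|f\|_\infty\le C,\qquad|\hat f(j)|\ge\frac{\eta_j}{2\Lambda}\quad(1\le j\le d).$$

Define $b\in\mathbb C^D$ by

$$\sum_rb_re^{\mathrm ir\theta}=f(\theta)\big(e^{4\mathrm id\theta}+e^{8\mathrm id\theta}+\mathrm ie^{12\mathrm id\theta}\big).$$

The three frequency blocks are disjoint. The sum is bounded by $C$, and $\frac12\le|b|\le C$.

For fixed $j$ and $\theta$, the terms with $r=4dl+j$ have phases $\psi_l$ satisfying $\psi_1-2\psi_2+\psi_3=\pi/2$. Hence $|\sin\psi_1|+2|\sin\psi_2|+|\sin\psi_3|\ge1$, and

$$\sum_r\bar\eta_r\big|\operatorname{Im}(b_re^{\mathrm ir\theta})\big|\ge\frac\Lambda4\qquad\text{for every }\theta. \tag{16}$$

**A free motion that the controller barely sees.** Let $\bar y_r=b_r/\ell_r(K^0)$ and $\bar x_t=(0,(\sigma U)^t\bar y)$. This solves (12) with zero input, and $|\bar x_t|\asymp\sigma^t$ by Lemma 8. With $\theta_t=2\pi t/N$,

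$$K^0\bar x_t=\sigma^t\operatorname{Re}\sum_rb_re^{\mathrm ir\theta_t}.$$

By (F5),

$$|K^0\bar x_t|\le C\sigma^t,\qquad|K^0(\bar x_{t+1}-\bar x_t)|\le C\sigma^tD/N. \tag{17}$$

For $\phi$ in the box,

$$(K^\phi-K^0)(a,y)=\operatorname{Re}\sum_r\ell_r(K^0)(e^{-\mathrm i\phi_r}-1)y_r.$$

This functional depends only on $y$ and has norm at most $C\Lambda$. On the free motion it equals

$$\sigma^t\sum_r\Big[\sin\phi_r\operatorname{Im}(b_re^{\mathrm ir\theta_t})-(1-\cos\phi_r)\operatorname{Re}(b_re^{\mathrm ir\theta_t})\Big].$$

Choose $\phi_r=\pm\bar\eta_r\operatorname{sign}\operatorname{Im}(b_re^{\mathrm ir\theta_t})$. By (16), for a small universal $\eta_0$,

$$\pm(K^\phi-K^0)\bar x_t\ge(\tfrac18-C\eta_0)\Lambda\sigma^t\ge\Lambda\sigma^t/10.$$

Next fix a small universal $\delta>0$. Whenever $|x-\bar x_t|\le\delta\sigma^t$, we have $|x|\ge c\sigma^t$, and the last bound holds at $x$ with $\Lambda/20$ in place of $\Lambda/10$. Then fix $\Lambda$ so large that $\Lambda\sigma^t/20\ge|K^0\bar x_t|$. Since the box is connected, each such $x$ admits a $\phi$ in the box with

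$$(K^\phi-K^0)x+K^0\bar x_t=0. \tag{18}$$

**Tracking the free motion.** Start at $x_0=\bar x_0$. At each multiple of $\tau$, choose $\phi$ by (18) at the current state, and hold it for $\tau$ steps. Put

$$e_t=x_t-\bar x_t,\qquad v_t=(K^{\phi(t)}-K^0)x_t+K^0\bar x_t.$$

Then $e_t$ is a trajectory of $\Theta^0$ from zero, with input $K^0e_t+v_t$.

We prove $|e_t|\le\delta\sigma^t$ by induction, which also shows that the choices above are possible. Suppose the bound holds up to time $t$. By (12), $|y_{r+1}-y_r|\le C\sigma^rD/N$ for $r\le t$. The signal $v_r$ vanishes at update times, so (17) gives

$$|v_r|\le C\Lambda\sigma^r\tau D/N\qquad(r\le t).$$

By (7) and Lemma 8,

$$cN|e_{t+1}|^2\le H\sum_{r\le t}v_r^2\le CN\sigma^{2t}(\Lambda\tau D/N)^2.$$

For a large universal $C_1$, this closes the induction. ∎

*Proof of Theorem 2.* If $\epsilon_1\ge3/p$, take one plant in (15) as the truth and the other as the model.

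Otherwise, put $k=\min\{n,\lceil p/\tau\rceil\}$ and $S^2=p^2\sum_{i\le k}\epsilon_i^2$. Then $C_*^2\le S^2\le9k$. So $k$ is large, and in particular $k\le2p/\tau$. Set

$$C_2=56C_0C_1,\qquad N=\lfloor p/C_0\rfloor,\qquad d=\lfloor k/C_2\rfloor,\qquad D=14d.$$

For large $C_*$, we have $d\ge1$, $4D\le n$ and $N\ge p/(2C_0)\ge C_1\tau D$. Lemma 8 gives $\|P(\Theta^0,I)\|\le p$. By monotonicity of the profile,

$$p^2\sum_{j\le d}\epsilon_{6j}^2\ge\frac{p^2}6\sum_{i=6}^{6d}\epsilon_i^2\ge\frac16\Big(\frac{6d}kS^2-45\Big)\ge\frac{S^2}{2C_2}-8.$$

For large $C_*$, we can therefore choose $\alpha\le\min\{\eta_0/3,1/(4C_0)\}$ so that $\eta_j=\alpha p\epsilon_{6j}$ satisfies $\sum_j\eta_j^2=\Lambda^2$. Then $\eta_j\le\eta_0$, and Lemma 9 applies.

By (13), each $\eta_j$ accounts for six singular values of $\Theta^{\phi(t)}-\Theta^0$, each at most $2\eta_j/N\le\epsilon_{6j}$. All other singular values vanish. Hence the $i$th singular value is at most $\epsilon_i$. ∎

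### E.2 Proof of Theorem 4

We begin with a geometric lemma. For $q,y\in\mathbb C^D$, write

$$\langle q,y\rangle=\operatorname{Re}\sum_jq_jy_j,\qquad R_\theta=\operatorname{diag}(e^{\mathrm ij\theta})_{j=1}^D.$$

**Lemma 10.** For every $C_3$ there is a $\Lambda$ with the following property. Let $\mathcal Q\subset(\mathbb C\setminus\{0\})^D$ be compact and convex, and suppose that

1. $\sum_j\big|\log|q_j|\big|\le C_3D$ for all $q\in\mathcal Q$;
2. the vectors $(\arg q_j)_j$, for $q\in\mathcal Q$, fill a set of measure at least $(\Lambda/\sqrt D)^D$ in $(\mathbb R/2\pi\mathbb Z)^D$.

Then there is $y\ne0$ such that, for every $\theta$, some $q\in\mathcal Q$ has $\langle q,R_\theta y\rangle=0$.

*Proof.* Constants in this proof may depend on $C_3$, but not on $\Lambda$. Volumes are taken in $\mathbb R^{2D}$.

Let $\mathcal Q'$ be the set of points within Euclidean distance one of $\mathcal Q$. Raising each modulus of a point of $\mathcal Q$ by at most $D^{-1/2}$ keeps it in $\mathcal Q'$. In polar coordinates, this gives

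$$\operatorname{vol}\mathcal Q'\ge(\Lambda/\sqrt D)^DD^{-D/2}e^{-C_3D}=(c\Lambda/D)^D.$$

Let $\bar q$ be the centroid of $\mathcal Q'$, and put

$$\mathcal Z=\{y:\langle q-\bar q,y\rangle\le1\ \text{ for all }q\in\mathcal Q'\}.$$

The unit ball has volume $\pi^D/D!$, so (F3) gives

$$\operatorname{vol}\mathcal Z\le\big(C/(\Lambda D)\big)^D. \tag{19}$$

Next consider

$$\mathcal Y=\Big\{y:|y|\le\tfrac14,\ \ \sup_\theta|\langle\bar q,R_\theta y\rangle|\le\tfrac14\Big\}.$$

Put $m_j=\max\{1,|\bar q_j|\}$. Since $\bar q$ is within distance one of $\mathcal Q$, condition 1 gives $\prod_jm_j\le e^{CD}$. Draw $y_j=\zeta_j/(8\sqrt D\,m_j)$, where the real and imaginary parts of the $\zeta_j$ are independent standard Gaussians. Consider the following $9D$ events:

- $|\operatorname{Re}\zeta_j|\le1$ and $|\operatorname{Im}\zeta_j|\le1$, for each $j$;
- $|\langle\bar q,R_\theta y\rangle|\le\frac18$, at each of $7D$ equally spaced angles.

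Each has probability at least $\frac12$. By (F4), they hold together with probability at least $2^{-9D}$. By (F5), the supremum over all angles is at most twice the maximum over these angles, so then $y\in\mathcal Y$. The density of $y$ is at most $(CD)^D$. Therefore

$$\operatorname{vol}\mathcal Y\ge(c/D)^D. \tag{20}$$

For $q\in\mathcal Q'$ and $|y|\le1$, the function $\theta\mapsto\langle q-\bar q,R_\theta y\rangle$ has Lipschitz constant at most $e^{CD}$. Choose a grid of at most $e^{CD}$ angles so that moving to the nearest grid angle changes each such function by at most $\frac12$.

By (19) and (20), for large $\Lambda$ the sets $\pm R_{-\theta}\mathcal Z$ with $\theta$ in the grid do not cover $\mathcal Y$. Take an uncovered $y\in\mathcal Y$. It is nonzero, because $0\in\mathcal Z$.

For every $\theta$ and each sign, some $q'\in\mathcal Q'$ satisfies $\pm\langle q'-\bar q,R_\theta y\rangle>\frac12$. Since $y\in\mathcal Y$, a point $q\in\mathcal Q$ within distance one of $q'$ satisfies $\pm\langle q,R_\theta y\rangle>0$. Both signs occur, so by convexity the value zero occurs. ∎

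*Proof of Theorem 4.* If $\epsilon\ge3/p$, the gain $\mathsf K([1\ \ b])$ fails to stabilize one of the plants (15). Otherwise $\min\{n,p\}\ge C_{**}^2/9$ is large. Use the plants (12) with

$$N=\lfloor p/C_0\rfloor,\qquad D=\lfloor\min\{n,N\}/4\rfloor,\qquad\eta=\epsilon N/4<1.$$

They satisfy the bounds in the theorem, and $\eta\sqrt D\ge cC_{**}$.

Suppose the conclusion fails for every $\Theta^\phi$. A product of convex combinations of matrices is a convex combination of products. We therefore have the following property.

**(S)** Take finitely many stabilizable models within $\epsilon$ of $\Theta^\phi$. Arbitrary switching within the convex hull of their gains drives every state of $\Theta^\phi$ to zero.

**Step 1: the gains must wind.** Define

$$\chi_{\phi,K}(\lambda)=\det\big(I-\lambda^{-1}(A^\phi+BK)\big),\qquad\lambda_j=e^{(1+2\pi\mathrm ij)/N}.$$

Since there is one input, $\chi_{\phi,K}$ is affine in $K$.

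The complex eigenspace of the real matrix $A^0$ at $\lambda_j$ is one-dimensional. It is spanned by the vector $r_j$ with entries $(1,-\mathrm i)$ in the two real coordinates of $y_j$, and $Kr_j=\ell_j(K)$. The adjugate of $\lambda_jI-A^0$ maps into this eigenspace. Hence

$$\det(\lambda_jI-A^0-BK)=-K\operatorname{adj}(\lambda_jI-A^0)B$$

is a fixed multiple of $\ell_j(K)$. The multiple is nonzero because the plant is stabilizable. Since $\chi_{\phi,K}=\chi_{0,KO_\phi}$, we get

$$\chi_{\phi,K}(\lambda_j)=\beta_je^{\mathrm i\phi_j}\ell_j(K), \tag{21}$$

with $\beta_j\ne0$ independent of $\phi$ and $K$.

Take a finite continuous partition of unity $(\pi_a)$ on the torus, with $\pi_a$ supported within sup-distance $\eta$ of a point $\phi^a$. Put

$$\bar K(\phi)=\sum_a\pi_a(\phi)\,\mathsf K(\Theta^{\phi^a}).$$

By (13) and (S), $F_\phi=A^\phi+B\bar K(\phi)$ is stable. So $-\sum_{r\ge1}\operatorname{tr}(F_\phi^r)/(r\lambda_j^r)$ is a logarithm of $\chi_{\phi,\bar K(\phi)}(\lambda_j)$ that is continuous on the torus. By (21),

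$$\arg\ell_j(\bar K(\phi))=-\phi_j+\vartheta_j(\phi)\pmod{2\pi},$$

where $\vartheta:\mathbb R^D\to\mathbb R^D$ is continuous and periodic. For every $\psi$, Brouwer's theorem gives a solution of $\phi=\vartheta(\phi)-\psi$. Thus the map $\phi\mapsto(\arg\ell_j(\bar K(\phi)))_j$ is onto the torus.

Cover the torus by at most $(2\pi/\eta)^D$ closed cubes of radius $\eta$. One of them, with center $\phi^*$, has an image of measure at least $\eta^D$. Let $\mathcal K$ be the convex hull of the gains $\mathsf K(\Theta^{\phi^a})$ with $\phi^a$ within $2\eta$ of $\phi^*$. It contains $\bar K(\phi)$ for all $\phi$ in this cube. By (13), property (S) applies to $\mathcal K$ and $\Theta^{\phi^*}$.

**Step 2: the moduli are comparable.** Write $\chi_K=\chi_{\phi^*,K}$ and $\lambda_0=e^{D/N}$. Stability gives $\chi_K(\lambda_0)>0$ on $\mathcal K$. The set

$$\mathcal Q=\{\ell(K)/\chi_K(\lambda_0):K\in\mathcal K\}$$

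is a linear-fractional image of $\mathcal K$, so it is compact and convex. By Step 1, its arguments fill a set of measure at least $\eta^D$.

Let $K,K'\in\mathcal K$ correspond to $q,q'\in\mathcal Q$. On $|\lambda|\ge1$, the ratio $\chi_K/\chi_{K'}$ avoids $(-\infty,0]$, since otherwise a convex combination of $K$ and $K'$ would not be stabilizing. Using the principal logarithm, define

$$f(w)=\operatorname{Log}\frac{\chi_K}{\chi_{K'}}(e^{w/N})-\operatorname{Log}\frac{\chi_K}{\chi_{K'}}(\lambda_0).$$

This function is bounded and analytic on $\operatorname{Re}w\ge0$, with $f(D)=0$ and $|\operatorname{Im}f|\le\pi$. By (21), $\operatorname{Re}f(1+2\pi\mathrm ij)=\log|q_j/q_j'|$.

Let $\Pi_w(v)$ be the Poisson kernel of the right half-plane at $w$, evaluated at $\mathrm iv$. The Poisson formula for $\operatorname{Re}(f^2)$ at $w=D$ gives

$$\int(\operatorname{Re}f)^2\,\Pi_D=\int(\operatorname{Im}f)^2\,\Pi_D\le\pi^2.$$

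We also have

$$\sum_{j=1}^D\Pi_{1+2\pi\mathrm ij}(v)=\sum_{j=1}^D\frac{1/\pi}{1+(v-2\pi j)^2}\le\frac{CD^2}{\pi(D^2+v^2)}=CD\,\Pi_D(v).$$

Indeed, the sum is bounded by a constant for $|v|\le4\pi D$, and by $CD/v^2$ otherwise. The Poisson formula for $\operatorname{Re}f$ now yields

$$\sum_j\big|\log|q_j/q_j'|\big|\le CD\int|\operatorname{Re}f|\,\Pi_D\le C_3D,$$

with $C_3$ universal.

**Step 3: the contradiction.** Fix $q'\in\mathcal Q$ and divide the $j$th coordinate of every point of $\mathcal Q$ by $|q_j'|$. This preserves arguments and commutes with $R_\theta$. For large $C_{**}$, the rescaled set satisfies the hypotheses of Lemma 10.

Undoing the scaling gives $y\ne0$ such that, for every $t$, some $K_t\in\mathcal K$ annihilates

$$x_t=(0,\sigma^tR_{2\pi t/N}\,y).$$

This sequence solves (12) with zero input. It is therefore a closed-loop trajectory of $\Theta^{\phi^*}$ under the gains $K_t$. It diverges, contradicting (S). ∎

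## Appendix F. Proof of Corollary 5

(a) Put $b=\|\Xi_t\|\le1/50$ and $\hat M=(M-\Xi_t)/(1-b)$. Scaling the cost does not change the gain, and $M\preceq\hat M\preceq M/(1-b)$. The value matrix is $\hat P=P_t/(1-b)$, so (6) gives $\|\hat P\|\|\hat\Theta_t-\Theta_*\|\le1/49$.

Summing Lemma 6 for the model problem along a trajectory of the true plant gives

$$P_*\preceq\tfrac{49}{46}\hat P\preceq1.1P_t.$$

Hence $p\|\hat\Theta_t-\Theta_*\|_F\le1.1b\le1/20$. Also $k\le2.2\max\{1,\|P_t\|/\tau\}$, so

$$\frac b{1-b}\le\frac{\sqrt{2.2}}{49\sqrt k}\le\frac1{20\sqrt k}.$$

Thus (3) holds.

(b) Apply Theorem 2 with $n=k=\lceil p/\tau\rceil$ and $\epsilon_i=\epsilon=C_*/(p\sqrt k)$. For small $c$, we have $\epsilon\le1/(20p)$, so each resulting model satisfies (8). Put

$$J=\hat\Theta^\top\hat P\hat\Theta-\Theta_*^\top\hat P\Theta_*.$$

Since $\|\Theta_*\|\le2$, we have $\|J\|\le b:=6\epsilon p<1$. Identity (2) for $(\hat\Theta,I)$ is also identity (2) for $(\Theta_*,I+J)$. Therefore

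$$K(\hat\Theta,I)=K(\Theta_*,I+J)=K(\Theta_*,I-\Xi),\qquad\Xi=\frac{bI-J}{1+b}.$$

Finally, $0\preceq\Xi\preceq2bI$ and $2b\le12C_*\sqrt{\tau/p}$. ∎
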